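# Realizing Only the Feasible Policies: A Threshold in the Slater Margin for Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning in a $\gamma$-discounted constrained Markov decision process (CMDP) with a simulator and $d$-dimensional features. Jain et al. (2022) assume that the action-value functions of all policies are $\varepsilon_b$-close to the span of the features. We ask what remains of their guarantees when this is assumed only for feasible policies. Let $H=1/(1-\gamma)$ and let $\zeta$ be the Slater margin. Our main result is a lower bound. For $\sqrt d\le H\le \mathrm{poly}(d)$, if $\zeta\le1$ is smaller than $\sqrt d\,\varepsilon_bH$ by a polylogarithmic factor, then superpolynomially many queries are needed to bring either the optimality gap or the constraint violation below $H/20$. This threshold is tight. If $\zeta$ exceeds $\sqrt d\,\varepsilon_bH$ by a constant factor, polynomially many queries yield a feasible memoryless policy with the optimality gap $O(\sqrt d\,\varepsilon_bH^2/\zeta)$ of Jain et al. We also prove that realizability extends from the feasible policies to all policies, and that the error grows by a factor of exactly $\Theta(H^2/\zeta)$ in the worst case.

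## 1 Introduction

A CMDP (Altman, 1999) asks for a policy with large reward among those that meet a constraint. In large problems the values must be approximated, and any guarantee depends on which value functions the features can represent. Features for a safety-critical system are typically designed around its safe behaviour. It is therefore natural to ask them to represent the feasible policies, and much less natural to ask them to represent every way of failing.

The literature has mainly considered two assumptions. The first is *all-policy realizability*. With a simulator it permits efficient planning (Lattimore et al., 2020), and the best attainable error in an unconstrained MDP is $\tilde\Theta(\sqrt d\,\varepsilon_bH)$ (Weisz et al., 2022). Under this assumption, the Coin-Betting Politex algorithm of Jain et al. (2022) approaches an optimality gap of $O(\sqrt d\,\varepsilon_bH^2/\zeta)$ and a constraint violation of $O(\sqrt d\,\varepsilon_bH)$. Tian et al. (2024) study the same assumption with local simulator access. Restricting it to deterministic policies does not weaken it (see, e.g., Zheng, 2026).

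The second is *realizability of the optimal policy alone*. Here planning takes exponentially many queries, even when $\varepsilon_b=0$ (Weisz et al., 2021). Between the two assumptions, Karimi and Tan (2025) prove computational hardness when a fixed parametric class of policies is realizable.

A constraint gives another way to interpolate. When the reward and the constraint reward coincide, the feasible policies are exactly the $\zeta$-optimal ones. As $\zeta$ grows from $0$ to $H$, realizability of feasible policies therefore moves from the hard regime to the easy one. To our knowledge, the location of this transition was not known.

**CONTRIBUTIONS:** *We determine how small the Slater margin can be before realizability of feasible policies stops being useful.*

**Transferring Realizability:** In Section 3, we show that error $\varepsilon_b$ on the feasible policies implies error at most $7\varepsilon_bH^2/\zeta$ on all policies. A four-state example shows that this is tight up to a constant.

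**Lower Bound:** In Section 4, we construct CMDPs with margin slightly below $\varepsilon_bH\min\{H,\sqrt d\}$ on which every query-efficient planner has optimality gap and violation $\Omega(H)$. Thus the violation bound of Jain et al., which does not depend on $\zeta$, cannot be extended to the weaker assumption by any such planner.

**Matching Algorithm:** In Section 5, we give a planner that needs only $\zeta\ge96(1+\sqrt d)\varepsilon_bH$. Its main component is a form of policy iteration that adapts to unknown, time-varying errors in the value estimates.

## 2 Problem Formulation

A CMDP has finite state and action sets $\mathcal S,\mathcal A$, a transition kernel $P$, rewards $r,c:\mathcal S\times\mathcal A\to[0,1]$, a threshold $b\ge0$, an initial distribution $\rho$ and a discount factor $\gamma$. We write $V_r^\pi,Q_r^\pi,V_c^\pi,Q_c^\pi$ for the discounted value functions, which lie in $[0,H]$. Let $\langle\pi,Q\rangle(s)=\sum_a\pi(a|s)Q(s,a)$, and let $P_\pi$ be the state transition matrix of $\pi$. For any reward and any memoryless policies $\pi,\pi'$,

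$$V^{\pi'}-V^\pi=(I-\gamma P_{\pi'})^{-1}\langle\pi'-\pi,Q^\pi\rangle. \tag{1}$$

A policy is *feasible* if $V_c^\pi(\rho)\ge b$. Let $\pi^*$ maximize $V_r^\pi(\rho)$ among feasible policies, and let the memoryless policy $\pi^\dagger$ maximize $V_c^\pi(\rho)$. The *Slater margin* is $\zeta=V_c^{\pi^\dagger}(\rho)-b>0$.

Given features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, define the seminorm
$$\operatorname{dist}(Q)=\min_{x\in\mathbb R^d}\max_{s,a}|Q(s,a)-\langle x,\phi(s,a)\rangle|.$$

**Assumption 2.1 (Feasible realizability).** Every feasible memoryless policy $\pi$ has $\operatorname{dist}(Q_r^\pi)\le\varepsilon_b$ and $\operatorname{dist}(Q_c^\pi)\le\varepsilon_b$.

Deleting the word "feasible" gives the assumption of Jain et al.

A *planner* knows $\mathcal S,\mathcal A,\phi,\rho,b,\gamma$. It adaptively queries pairs $(s,a)$, each time receiving the rewards and a sampled next state, and then returns a policy $\pi$. We count queries rather than computation. Performance is measured by
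$$\mathrm{OG}=V_r^{\pi^*}(\rho)-V_r^\pi(\rho),\qquad \mathrm{CV}=[b-V_c^\pi(\rho)]_+.$$
For a uniform mixture of iterates, these are the average optimality gap and average constraint violation of Jain et al.

## 3 From Feasible Policies to All Policies

Let $\nu=(1-\gamma)\rho(I-\gamma P_{\pi^\dagger})^{-1}$, and write $\nu[f]$ for the mean of $f$ under $\nu$. For a memoryless policy $\pi$, define its Bellman residual and the mean of that residual:
$$B^\pi(s)=\max_aQ_c^\pi(s,a)-V_c^\pi(s),\qquad G(\pi)=\nu[B^\pi].$$
By (1),
$$V_c^\pi(\rho)\ge b+\zeta-HG(\pi). \tag{2}$$
The next two results are proved in Appendix A.

**Theorem 3.1.** *Under Assumption 2.1, every memoryless policy $\pi$ satisfies*
$$\operatorname{dist}(Q_c^\pi)\le\varepsilon_b\max\Big\{1,\frac{2HG(\pi)}{\zeta}\Big\},\qquad \operatorname{dist}(Q_r^\pi)\le\varepsilon_b\Big(1+\frac{6H^2}{\zeta}\Big).$$
*In particular, both are at most $7\varepsilon_bH^2/\zeta$.*

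**Proposition 3.2.** *For every $\gamma\in(0,1)$ and $0<\zeta\le H/4$, there is a four-state CMDP with $d=2$ that satisfies Assumption 2.1 with some $\varepsilon_b>0$ and has a policy with $\operatorname{dist}(Q_c^\pi)=\varepsilon_bH^2/(4\zeta)$.*

When $\varepsilon_b=0$, the theorem also follows from the fact that $Q^\pi$ is a rational function of $\pi$. That argument gives no useful error bound, since the degree grows with $|\mathcal S|$. We instead extrapolate along straight lines in the space of value functions, whose geometry was studied by Dadashi et al. (2019). Weisz et al. (2023) also obtain realizable functions as linear combinations of action-values, but they start from all-policy realizability.

Substituting Theorem 3.1 into the bounds of Jain et al. gives a violation of $O(\sqrt d\,\varepsilon_bH^3/\zeta)$, which now deteriorates as $\zeta\to0$. We next show that a dependence on $\zeta$ is unavoidable.

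## 4 Lower Bound

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $k\ge1$ be an integer, and suppose that*
$$\min\{H,\sqrt d\}\ge Ck^3,\qquad 0<\zeta\le1,\qquad \zeta\le\frac{\varepsilon_bH\min\{H,\sqrt d\}}{Ck^5}.$$
*Then there are $2^k$ CMDPs that share $\mathcal S,\mathcal A,\phi,\rho,b,\gamma$, have Slater margin $\zeta$, and satisfy Assumption 2.1. For every randomized planner that makes at most $2^{k-1}-20H$ queries, one of these CMDPs has*
$$\Pr\big[\,\mathrm{OG}\ge H/20\ \text{ and }\ \mathrm{CV}\ge H/20\,\big]\ge\tfrac12.$$
*The planner may know $\zeta$ and $\varepsilon_b$, and may return a history-dependent policy.*

For example, let $\sqrt d\le H\le\mathrm{poly}(d)$ and $k=\lceil\log^2d\rceil$. Then $d^{\Omega(\log d)}$ queries are necessary once $\zeta$ is below $\sqrt d\,\varepsilon_bH$ by a factor of order $\log^{10}d$. This includes the case $\zeta=1$ and $\varepsilon_b=1/\mathrm{poly}(d)$. If the factor is a small power of $d$, the bound becomes $\exp(d^{\Omega(1)})$.

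The misspecification lower bounds of Du et al. (2020), Lattimore et al. (2020) and Weisz et al. (2022) force an error that vanishes with $\varepsilon_b$. In Theorem 4.1 the error remains $H/20$ as $\varepsilon_b$ and $\zeta$ tend to zero together. The lower bound of Weisz et al. (2021) requires only the optimal action-values to be realizable. Extending it to $\zeta$-optimal policies by continuity needs $\zeta\le\varepsilon_b\min_s\rho(s)$, which is at most $\varepsilon_b/|\mathcal S|$. Our margin is much larger than $\varepsilon_b$.

### 4.1 The hard instances

We take $r=c$ and $\mathcal A=\{0,1\}^k$. Fix a prime $q\in[20k^2,40k^2]$. For each action $a$, let
$$K_a=\Big\{\big(x,\textstyle\sum_{j=1}^ka_jx^{j-1}\big):x\in\mathbb F_q\Big\}\subset\mathbb F_q^2.$$
Then $|K_a|=q$, and $|K_a\cap K_{a'}|<k$ for $a\ne a'$.

The states are:

- a start state $s_0$ and a hub $h$;
- the *cores* $i\in\mathbb F_q^2$;
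- the *tests* $(i,j,w,y,y')\in\mathcal T:=\mathbb F_q^2\times[k]\times\{0,1\}^k\times\{0,1\}^2$.

The initial distribution is uniform on $\{s_0,h\}$.

Write $\chi_{j,w}(a)=\sum_{l<j}w_la_l \bmod 2$. Action $a$ *passes* the test $(i,j,w,y,y')$ if
$$i\in K_a\quad\text{and}\quad\big(\chi_{j,w}(a)=y\ \text{ or }\ a_j=y'\big).$$
Let $D_{i,a}$ be the law of the test $(i,j,w,\chi_{j,w}(a),a_j)$, where $j$ and $w$ are uniform.

Put $v=1/(1-\gamma^2)$ and $r_0=(v/2-3\zeta)/H$, and define $p$ by
$$1-\gamma+\gamma p=\gamma^2p\Big(1+\frac1{4k}\Big). \tag{3}$$
For large $C$, we have $0<p\le5k/H<1$ and $r_0\in[0,1]$. The reference MDP $M_0$ is as follows.

| State | Reward | Next state under action $a$ |
|---|---|---|
| $s_0$ | $0$ | uniform on $K_a$ |
| test | $0$ | uniform on $K_a$ if $a$ passes, otherwise $h$ |
| core $i$ | $0$ | $i$ with probability $1-p$, otherwise a draw from $D_{i,a}$ |
| $h$ | $r_0$ | $h$ |

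For $\theta\in\mathcal A$, let $\mathcal T^+$ and $\mathcal T^-$ be the sets of tests that $\theta$ passes and fails. Both are nonempty. The instance $M_\theta$ differs from $M_0$ only under action $\theta$:

- At a core in $K_\theta$, action $\theta$ pays $1$ and moves to a uniform test in $\mathcal T^+$.
- At the hub, action $\theta$ pays $1/2$ and moves to a uniform test in $\mathcal T^-$.

All instances use the threshold $b=\gamma v/2+v/4-\zeta$.

### 4.2 Why the construction works

As in Weisz et al. (2021), one action is hidden, and its true value agrees with the linear extrapolation from the other actions. The new difficulty is to preserve this agreement for every feasible policy, with error far below $\zeta$.

At a core in $K_\theta$, a wrong action $a$ generates a test that $\theta$ fails with probability $(\|a-\theta\|_1-1)/(2k)$. This is affine in $a$, and it extrapolates to a *negative* number at $a=\theta$. Equation (3) makes the extrapolated gain account exactly for the hidden reward. Factorizing "Hamming distance minus one" by discarding one differing coordinate is an idea from the study of nonnegative rank (Hrubeš, 2012). We combine it with random parity checks.

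A feasible policy could destroy this affine structure by acting differently at different tests. However, the optimal policy revisits all tests at a uniform rate, so feasibility limits the average loss at a test to $O(\zeta/H)$. A wrong action at a core enters a test only with probability $O(k/H)$, which saves another factor of $H$. The remaining discrepancy occurs at the hidden action. Nearly orthogonal features absorb it with a saving of order $\sqrt d/\mathrm{poly}(k)$, as in Du et al. (2020) and Lattimore et al. (2020). Appendix B gives the features and the full proof.

## 5 Matching the Lower Bound

### 5.1 Estimating the action-values

We use the estimator of Lattimore et al. (2020) and Jain et al. (2022). By the theorem of Kiefer and Wolfowitz (1960), there is a set $\mathcal C$ of at most $d(d+1)/2$ state-action pairs and a linear least-squares map $\Pi:\mathbb R^{\mathcal C}\to\mathbb R^{\mathcal S\times\mathcal A}$ with two properties. It recovers every function in the span of the features from its values on $\mathcal C$, and $\|\Pi y\|_\infty\le\sqrt d\,\|y\|_\infty$.

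Fix $\tilde\varepsilon>0$ with $\tilde\varepsilon\ge2(1+\sqrt d)\varepsilon_b$. The *critic* estimates $Q^\pi$ on $\mathcal C$ to accuracy $\tilde\varepsilon/(2\sqrt d)$ using truncated rollouts, applies $\Pi$, and clips the result to $[0,H]$. By Hoeffding's inequality, each call takes $\tilde O(d^3H^3/\tilde\varepsilon^2)$ queries. When the rollout estimates are accurate, the outputs $\hat Q,\hat Q'$ for policies $\pi,\pi'$ satisfy
$$\|\hat Q-Q^\pi\|_\infty\le(1+\sqrt d)\operatorname{dist}(Q^\pi)+\tilde\varepsilon/2, \tag{4}$$
$$\|\hat Q-\hat Q'\|_\infty\le\sqrt d\,\|Q^\pi-Q^{\pi'}\|_\infty+\tilde\varepsilon. \tag{5}$$

### 5.2 The algorithm

Given a policy $\pi$ and an estimate $\hat Q$, let $\hat B(s)=\max_a\hat Q(s,a)-\langle\pi,\hat Q\rangle(s)$. To *move $\pi$ by $m(s)$* means to play a greedy action for $\hat Q$ with probability $m(s)$, and to follow $\pi$ otherwise.

Confident policy iteration (Weisz et al., 2022) changes the policy only where $\hat B$ exceeds twice the critic error. We cannot use this rule at infeasible policies, because our bound on the error depends on the unknown distribution $\nu$. Phase I instead balances the threshold against the observed drop in the estimates, in the spirit of Lepski (1991). Phase II combines the confident rule with the small steps of Kakade and Langford (2002), so that it never leaves the feasible set.

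> **Algorithm 1: Self-Tuned Policy Iteration**
>
> **Input:** $\tilde\varepsilon$ and an arbitrary memoryless policy $\pi_0$.
>
> **Phase I (constraint reward only).** Let $\hat Q_0$ be the critic's estimate of $Q_c^{\pi_0}$, and let $T=\lceil H/\tilde\varepsilon\rceil$. For $t=0,\dots,T-1$:
>
> 1. For $\omega\in[0,H]$, let $\pi^\omega$ be $\pi_t$ moved by $\min\{1,[\hat B_t(s)-\omega]_+/\tilde\varepsilon\}$. To try $\omega$, obtain the critic's estimate $\hat Q^\omega$ for $\pi^\omega$ and set $\operatorname{drop}(\omega)=\max_{s,a}(\hat Q_t-\hat Q^\omega)(s,a)$. Call $\omega$ *stable* if $\operatorname{drop}(\omega)\le\omega$. The value $H$ is always stable.
> 2. If $0$ is stable, set $\omega_t=0$. Otherwise, bisect to find an unstable $\omega_t$ and a stable $\omega'$ with $0<\omega'-\omega_t\le\tilde\varepsilon^2/(\sqrt dH^2)$.
> 3. Set $(\pi_{t+1},\hat Q_{t+1})=(\pi^{\omega_t},\hat Q^{\omega_t})$, reusing the stored estimate.
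>
> Estimate each $V_c^{\pi_t}(\rho)$ to accuracy $\tilde\varepsilon$ by rollouts. Let $\bar\pi$ be the policy with the largest estimate $\hat v$, and set $z=\hat v-\tilde\varepsilon-b$.
>
> **Phase II.** Set $U=2H/z$, $\beta=\tilde\varepsilon/H^2$ and $N=\lceil H^3/\tilde\varepsilon^2\rceil$. Restart from $\pi_0=\bar\pi$. For $t=0,\dots,2N$:
>
> 4. Estimate $V_c^{\pi_t}(\rho)$ to accuracy $\tilde\varepsilon$. If the estimate is below $b+2\tilde\varepsilon$, or if $t=2N$, return $\pi_t$.
> 5. Set $\lambda_t=U\min\{1,2-t/N\}$, and use the critic at $\pi_t$ to form $\hat Q=\hat Q_r+\lambda_t\hat Q_c$. Obtain $\pi_{t+1}$ by moving $\pi_t$ by $\beta$ at the states where $\hat B(s)\ge2(1+U)\tilde\varepsilon$.

#### 5.2.1 Theoretical Guarantee

The next two results are proved in Appendix C. The lemma uses no realizability assumption.

**Lemma 5.1.** *Suppose that $\tilde\varepsilon\le1$ and that (5) holds for all critic calls in Phase I. Let $e_t=\|\hat Q_t-Q_c^{\pi_t}\|_\infty$. Then, at every state $s$,*
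$$\sum_{t<T}B^{\pi_t}(s)\le3H+8\sum_{t<T}e_t+4T\tilde\varepsilon.$$

Lemma 5.1 bounds the residuals by the critic errors, while Theorem 3.1 bounds the critic errors by the residuals. Together they control both quantities as soon as $\tilde\varepsilon H/\zeta$ is a small constant.

**Theorem 5.2.** *Suppose that Assumption 2.1 holds and that $\tilde\varepsilon>0$ satisfies*
$$2(1+\sqrt d)\varepsilon_b\le\tilde\varepsilon\le\frac{\zeta}{48H}.$$
*With probability at least $1-\delta$, Algorithm 1 makes $\tilde O(d^3H^6/\tilde\varepsilon^4)$ queries and returns a memoryless policy with*
$$\mathrm{CV}=0,\qquad \mathrm{OG}\le 50\,\tilde\varepsilon H^2/\zeta.$$
*Here $\tilde O$ hides logarithms of $d$, $H$, $1/\tilde\varepsilon$ and $1/\delta$.*

Taking $\tilde\varepsilon=2(1+\sqrt d)\varepsilon_b$ recovers the limiting optimality gap of Jain et al. under the weaker assumption, with a single policy and no violation. Their bound on the gap is below the trivial value $H$ only when $\zeta\gtrsim\sqrt d\,\varepsilon_bH$. Up to constants, it therefore never needs infeasible policies to be realizable. Their bound on the violation stays informative for smaller $\zeta$, and Theorem 4.1 shows that there it does need the stronger assumption.

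## 6 Conclusion

For $\sqrt d\le H\le\mathrm{poly}(d)$ and $\zeta\le1$, realizability of feasible policies has a threshold at $\zeta=\tilde\Theta(\sqrt d\,\varepsilon_bH)$. Above it, the guarantees of Jain et al. can be recovered. Below it, query-efficient planners lose a constant fraction of the value range.

Two questions remain open. When $H<\sqrt d$, our lower bound reaches only $\zeta\approx\varepsilon_bH^2$, and we do not determine the attainable error between this value and $\sqrt d\,\varepsilon_bH$. The hard instances also use $2^k$ actions, so the threshold could be lower for small action sets.

## References

- E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.
- R. Dadashi, A. Ali Taïga, N. Le Roux, D. Schuurmans, M. G. Bellemare. The value function polytope in reinforcement learning. ICML, 2019.
- S. S. Du, S. M. Kakade, R. Wang, L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
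- P. Hrubeš. On the nonnegative rank of distance matrices. *Information Processing Letters*, 2012.
- A. Jain, S. Vaswani, R. Babanezhad, C. Szepesvári, D. Precup. Towards painless policy optimization for constrained MDPs. UAI, 2022. arXiv:2204.05176.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- S. Karimi, X. Tan. Computational hardness of reinforcement learning with partial $q^\pi$-realizability. arXiv:2510.21888, 2025.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1991.
- T. Tian, L. F. Yang, C. Szepesvári. Confident natural policy gradient for local planning in $q_\pi$-realizable constrained MDPs. NeurIPS, 2024.
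- G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.
- G. Weisz, A. György, T. Kozuno, C. Szepesvári. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. NeurIPS, 2022.
- G. Weisz, A. György, C. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. NeurIPS, 2023.
- Z. Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.

---

# Supplementary material

## Organization of the Appendix

- A. Proofs for Section 3
- B. Proof of Theorem 4.1
- C. Proofs for Section 5

## A Proofs for Section 3

Fix a memoryless policy $\pi$. Write $P_\dagger=P_{\pi^\dagger}$ and $A=\langle\pi^\dagger-\pi,Q_c^\pi\rangle$. Then $[A]_+\le B^\pi$, and (1) gives $V_c^\pi(\rho)=b+\zeta-H\nu[A]$.

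Call $u:\mathcal S\to\mathbb R$ *attainable* if, at each state,
$$u=\gamma P_\pi u\qquad\text{or}\qquad\gamma P_\pi u\le u\le A+\gamma P_\dagger u.$$

**Lemma A.1.**

*(i) If $u$ is attainable, there is a policy $\pi_u=(1-m)\pi+m\pi^\dagger$, with $m:\mathcal S\to[0,1]$, such that $V_c^{\pi_u}=V_c^\pi+u$ and $Q_c^{\pi_u}=Q_c^\pi+\gamma Pu$. The weight $m$ vanishes wherever $u=\gamma P_\pi u$, and*
$$u-\gamma P_\pi u=m\,(A+\gamma P_\dagger u-\gamma P_\pi u). \tag{6}$$

*(ii) For $f\le A$, let $u_f$ be the fixed point of the contraction $u\mapsto\max\{\gamma P_\pi u,\ f+\gamma P_\dagger u\}$. Then $u_f$ is attainable and nonnegative, and*
$$V_c^{\pi_{u_f}}(\rho)\ge b+\zeta-H\nu[A-f].$$

*Proof.* (i) Attainability lets us choose $m$ satisfying (6). The Bellman operators of $\pi$ and $\pi^\dagger$ map $V_c^\pi+u$ to $V_c^\pi+\gamma P_\pi u$ and $V_c^\pi+A+\gamma P_\dagger u$, respectively. Hence (6) says that $V_c^\pi+u$ is the fixed point of the Bellman operator of $\pi_u$.

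(ii) Attainability follows from $f\le A$. From $u_f\ge\gamma P_\pi u_f$ we get $u_f\ge0$. From $u_f\ge f+\gamma P_\dagger u_f$ we get $u_f\ge(I-\gamma P_\dagger)^{-1}f$, and so $u_f(\rho)\ge H\nu[f]$. Adding $V_c^\pi(\rho)$ proves the bound. ∎

### A.1 Proof of Theorem 3.1

**The constraint reward.** If $HG(\pi)\le\zeta$, then $\pi$ is feasible by (2), and Assumption 2.1 applies.

Otherwise, let $\kappa=\zeta/(HG(\pi))\in(0,1)$ and $f=A-\kappa[A]_+$. Both $f$ and
$$f/(1-\kappa)=[A]_+-[-A]_+/(1-\kappa)$$
are at most $A$. The fixed-point equation is positively homogeneous, so $u=u_f$ and $u'=u/(1-\kappa)=u_{f/(1-\kappa)}$ are both attainable.

The policy $\pi_u$ is feasible because $H\nu[A-f]\le\kappa HG(\pi)=\zeta$. The policy $\pi_{u'}$ is feasible because $u'\ge u$. By Lemma A.1(i),
$$\kappa\,Q_c^\pi=Q_c^{\pi_u}-(1-\kappa)Q_c^{\pi_{u'}}.$$
Therefore $\operatorname{dist}(Q_c^\pi)\le2\varepsilon_b/\kappa$, as claimed.

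**The reward.** Let $\alpha=2\zeta/(3H)$ and $\tau=\alpha/(2H)$. Now take $u=u_{A-\alpha}$, with weight $m$, and define
$$g=V_r^{\pi_u}-V_r^\pi,\qquad u'=u+\tau g.$$
We have $\|g\|_\infty\le H$. Moreover,
$$g-\gamma P_\pi g=m\,\langle\pi^\dagger-\pi,Q_r^{\pi_u}\rangle,$$
so $|g-\gamma P_\pi g|\le mH$.

We claim that $u'$ is attainable. At a state where $u=\gamma P_\pi u$, we have $m=0$ and hence $u'=\gamma P_\pi u'$. At any other state, $u=A-\alpha+\gamma P_\dagger u$, and (6) gives $u-\gamma P_\pi u\ge m\alpha$. At such a state,
$$u'-\gamma P_\pi u'\ge m(\alpha-\tau H)\ge0,\qquad A+\gamma P_\dagger u'-u'\ge\alpha-2\tau H=0.$$
This proves the claim.

Both $\pi_u$ and $\pi_{u'}$ have constraint value at least $b+\zeta-H\alpha-\tau H\ge b$, so both are feasible. Finally,
$$Q_r^\pi=Q_r^{\pi_u}-\gamma Pg=Q_r^{\pi_u}-\big(Q_c^{\pi_{u'}}-Q_c^{\pi_u}\big)/\tau.$$
Hence $\operatorname{dist}(Q_r^\pi)\le\varepsilon_b(1+2/\tau)=\varepsilon_b(1+6H^2/\zeta)$. The last statement of the theorem follows from $G(\pi)\le H$ and $\zeta\le H$. ∎

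### A.2 Proof of Proposition 3.2

Take $r=c$ and $b=H-\zeta$, and let $\rho$ be uniform on two states $x_1,x_2$. There are also two absorbing states, which pay $0$ and $1/2$ per step. At $x_i$, the action *go* pays $1$ and moves to $x_{3-i}$. Two other actions pay $0$ and $1/2$ and move to the corresponding absorbing state. The Slater margin is $\zeta$.

Let $\phi(s,a)=(\mathbf 1\{c(s,a)=1\},\mathbf 1\{c(s,a)=1/2\})$. Writing $V_i=V^\pi(x_i)$, we have $\operatorname{dist}(Q^\pi)=\gamma|V_1-V_2|/2$.

If $\pi$ is feasible, then $V_i\ge H-2\zeta\ge H/2$. Thus *go* is greedy, and $A_i:=1+\gamma V_{3-i}-V_i\ge0$. It follows that
$$(1+\gamma)|V_1-V_2|=|A_1-A_2|\le A_1+A_2=2-(V_1+V_2)/H\le2\zeta/H.$$
So Assumption 2.1 holds with $\varepsilon_b=\gamma\zeta/H$. The policy with $V_1=H/2$ and $V_2=0$ has $\operatorname{dist}(Q^\pi)=\gamma H/4=\varepsilon_bH^2/(4\zeta)$. ∎

## B Proof of Theorem 4.1

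Throughout, $C$ is sufficiently large, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $C$. We use $H/2\le v\le H$, $H\ge Ck^3$ and $\zeta\le1$. Since $r=c$, we omit the subscripts on value functions. Lemmas B.1–B.4 concern a fixed instance $M_\theta$.

**Lemma B.1.** *Always playing $\theta$ is optimal, and its values are as follows.*

| States | $K_\theta$ | $\{s_0\}\cup\mathcal T^+$ | $h$ | $\mathcal T^-$ | cores outside $K_\theta$ |
|---|---|---|---|---|---|
| $V^*$ | $v$ | $\gamma v$ | $v/2$ | $\gamma v/2$ | $\frac{4k}{4k+1}\cdot\frac v2$ |

*In particular, $V^*(\rho)=b+\zeta$.*

*Proof.* The first four entries follow from $v=1+\gamma^2v$. A core outside $K_\theta$ generates only tests in $\mathcal T^-$, whatever the action, so its entry follows from (3).

For $a\ne\theta$, the mean of the tabulated values over $K_a$ is at most
$$\frac{4k}{4k+1}\cdot\frac v2+\frac kq\,v\le\frac v2-\frac v{20k}. \tag{7}$$
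Hence no action improves on $\theta$ at $s_0$ or at a test. At a core in $K_\theta$, every other action has value at most $\gamma v$. At the remaining cores, all actions have the same value. At the hub, every other action has value $r_0+\gamma v/2<v/2$. The table therefore solves the Bellman optimality equation. ∎

**Lemma B.2.** *Define*
$$f_i(a)=\begin{cases}(\|a-\theta\|_1-1)/(2k),& i\in K_\theta,\\ 1,& i\notin K_\theta.\end{cases}$$
*Then $f_i$ is affine on $\{0,1\}^k$. Moreover, $D_{i,a}(\mathcal T^-)=f_i(a)$ unless $i\in K_\theta$ and $a=\theta$.*

*Proof.* For fixed $\theta$, each term $|a_j-\theta_j|$ is affine in $a_j\in\{0,1\}$. The case $i\notin K_\theta$ is immediate.

Let $i\in K_\theta$ and $a\ne\theta$. Then $\theta$ fails the sampled test exactly when $\theta_j\ne a_j$ and $\chi_{j,w}(\theta)\ne\chi_{j,w}(a)$. Given $j$, this has probability $1/2$ if $a$ and $\theta$ differ at $j$ and at some earlier coordinate, and probability $0$ otherwise. There are $\|a-\theta\|_1-1$ such indices $j$. ∎

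For a feasible memoryless policy $\pi$, define
$$\Delta=V^*-V^\pi\ge0,\qquad A(s)=Q^\pi(s,\theta)-V^\pi(s),\qquad W_+=Q^\pi(s_0,\theta),\qquad W_-=\gamma V^\pi(h).$$
Note that $Q^\pi(s,\theta)=W_\pm$ for $s\in\mathcal T^\pm$.

**Lemma B.3.** *Every feasible memoryless policy satisfies the following.*

1. *$\Delta(h)\le2\zeta$, $\ 0\le\gamma v-W_+\le2\zeta$ and $\ 0\le\gamma v/2-W_-\le2\zeta$.*
2. *$0\le A(h)\le5\zeta/H$, and $0\le A(i)\le5q\zeta/H$ for $i\in K_\theta$.*
3. *$0\le\mathbb E_{s\sim D_{i,a}}A(s)\le20q^2\zeta/H$ for every core $i$ and action $a$.*
4. *$\Delta(i)\le3\zeta+A(i)$ for $i\in K_\theta$.*

*Proof.* Feasibility means $\Delta(s_0)+\Delta(h)\le2\zeta$. This gives the claims about $\Delta(h)$ and $W_-$.

We next show that $A\ge0$ on $\{s_0,h\}\cup\mathcal T\cup K_\theta$. Since $V^\pi(s)$ is an average of $Q^\pi(s,\cdot)$, it suffices to show either that $\theta$ is greedy at $s$, or that every other action has value strictly below $V^\pi(s)$.

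- *Start state.* By (7), every $a\ne\theta$ has $Q^\pi(s_0,a)\le\gamma v/2<\gamma v-2\zeta\le V^\pi(s_0)$. Hence $W_+\ge V^\pi(s_0)\ge\gamma v-2\zeta$, which completes part 1. It also shows that the mean of $\Delta$ over $K_\theta$ is at most $2\zeta/\gamma\le3\zeta$.
- *Tests.* A failing action has value $W_-$, and $W_-\le W_+$. By (7), a passing action $a\neq\theta$ has value at most $\gamma v/2-\gamma v/(20k)\le W_-$. Thus $\theta$ is greedy.
- *Hub.* For $a\ne\theta$, we have $Q^\pi(h,a)-V^\pi(h)=(\Delta(h)-3\zeta)/H<0$.
- *Cores in $K_\theta$.* Here $\Delta(i)\le3q\zeta<v/(4k+1)$. Every test has value at most $\gamma v$, so for $a\ne\theta$, (3) gives
$$Q^\pi(i,a)-V^\pi(i)\le\gamma^2p\Big[v-\Big(1+\frac1{4k}\Big)V^\pi(i)\Big]<0.$$

Let $\mu$ be the unnormalized discounted occupancy measure of always playing $\theta$ from $\rho$. It is supported on the states just considered. It is uniform on each of $K_\theta$, $\mathcal T^+$, $\{h\}$ and $\mathcal T^-$, with total masses $\gamma v/2$, $\gamma^2v/2$, $v/2$ and $\gamma v/2$. Each of these masses is at least $H/5$.

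By (1),
$$\sum_s\mu(s)A(s)=V^*(\rho)-V^\pi(\rho)\le\zeta,$$
and every term is nonnegative. This proves part 2. Part 3 follows because every test $s$ satisfies
$$D_{i,a}(s)\le\frac1{k2^k}=\frac{4q^2}{|\mathcal T|}\le\frac{20q^2}{H}\,\mu(s).$$

Finally, $Q^\pi(i,\theta)$ is the same for all $i\in K_\theta$. Since $A\ge0$ on $K_\theta$, this common value is at least the mean of $V^\pi$ over $K_\theta$, which is at least $v-3\zeta$. This proves part 4. ∎

**Lemma B.4.** *There is a $d$-dimensional feature map, independent of $\theta$, for which every $M_\theta$ satisfies Assumption 2.1.*

*Proof.* **Features.** Let $d'=\lfloor d/(q^2+1)\rfloor-k-2$. Since $d\ge C^2k^6$, we have $d'=\Omega(d/k^4)$. There are unit vectors $\psi_a\in\mathbb R^{d'}$, one for each action, with
$$|\langle\psi_a,\psi_{a'}\rangle|\le\eta:=2\sqrt{k/d'}=O(k^{5/2}/\sqrt d)\qquad(a\ne a').$$
Indeed, for normalized random sign vectors, each of the fewer than $4^k/2$ pairs violates this bound with probability at most $2e^{-2k}$.

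The feature map consists of disjoint blocks. In the first block, a pair $(s,a)$ with $s\in\{s_0\}\cup\mathcal T$ has as its feature the next-state distribution, a vector indexed by the cores and the hub. Each of these $q^2+1$ states $i$ also has its own block, in which $\phi(i,a)=(1,a,\psi_a)$. The total dimension is $(q^2+1)(k+2+d')\le d$, and we pad with zeros.

Fix a feasible memoryless policy $\pi$. The first block represents $Q^\pi$ exactly at $s_0$ and at the tests, using the parameter $\gamma V^\pi$.

**Unmodified pairs.** For a core $i$, let
$$L_i(a)=\gamma(1-p)V^\pi(i)+\gamma p\big[W_+-(W_+-W_-)f_i(a)\big],$$
which is affine in $a$. On $\mathcal T^\pm$ we have $V^\pi=W_\pm-A$. Hence, unless $i\in K_\theta$ and $a=\theta$, Lemmas B.2 and B.3 give
$$|Q^\pi(i,a)-L_i(a)|=\gamma p\,\mathbb E_{s\sim D_{i,a}}A(s)=O(k^5\zeta/H^2). \tag{8}$$
At the hub, the constant $L_h=r_0+\gamma V^\pi(h)$ equals $Q^\pi(h,a)$ for every $a\ne\theta$.

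**Modified pairs.** Let $\xi_i=Q^\pi(i,\theta)-L_i(\theta)$ for $i\in K_\theta\cup\{h\}$, and let $\xi_i=0$ for the other cores. At the hub,
$$0\le\xi_h=A(h)+(3\zeta-\Delta(h))/H\le8\zeta/H.$$
For $i\in K_\theta$, equation (3) and $f_i(\theta)=-1/(2k)$ give
$$\xi_i=A(i)+\gamma^2p\Big(1+\frac1{4k}\Big)V^\pi(i)-\gamma p\Big[W_++\frac{W_+-W_-}{2k}\Big].$$
The last two terms cancel when $(V^\pi(i),W_+,W_-)=(v,\gamma v,\gamma v/2)$. By Lemma B.3,
$$|\xi_i|\le A(i)+2p\Delta(i)+3p\zeta=O(k^2\zeta/H).$$

**The approximation.** At each core and at the hub, use the function $L_i(a)+\xi_i\langle\psi_a,\psi_\theta\rangle$, which is linear in $\phi(i,a)$. It is exact at the modified pairs. At every other pair, its error is at most the bound in (8) plus $\eta|\xi_i|$. Therefore
$$\operatorname{dist}(Q^\pi)=O\Big(\frac{k^5\zeta}{H^2}+\frac{k^{9/2}\zeta}{H\sqrt d}\Big)=O\Big(\frac{k^5\zeta}{H\min\{H,\sqrt d\}}\Big).$$
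This is at most $\varepsilon_b$ when $C$ is large. ∎

*Proof of Theorem 4.1.* Lemmas B.1 and B.4 give the Slater margin and Assumption 2.1. It remains to analyze a planner with at most $n\le2^{k-1}-20H$ queries.

Run the planner on $M_0$, stopping it after $n$ queries if necessary. Let $J$ be the set of actions it queries, and let $\pi$ be its output. If $\theta\notin J$, the run on $M_\theta$ can be coupled to be identical.

In $M_0$, every policy has value at most $r_0H\le v/2$. Let $\sigma_\theta$ be the first time that $\pi$ plays $\theta$ in $M_0$. Trajectories in $M_0$ and $M_\theta$ can be coupled until that time, so
$$V^\pi_{M_\theta}(\rho)\le v/2+H\,\mathbb E[\gamma^{\sigma_\theta}].$$
One action is played at each step, which gives $\sum_\theta\mathbb E[\gamma^{\sigma_\theta}]\le H$. Hence at most $20H$ choices of $\theta$ have $V^\pi_{M_\theta}(\rho)>v/2+H/20$.

Now draw $\theta$ uniformly. With probability at least $1-(n+20H)/2^k\ge1/2$, the policy returned on $M_\theta$ has value at most $v/2+H/20$. Some fixed $\theta$ therefore has the same property. Finally,
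$$b-v/2=(2\gamma-1)v/4-\zeta\ge H/10.$$
On this event $\mathrm{CV}\ge H/20$, and $\mathrm{OG}=\mathrm{CV}+\zeta$ because $r=c$. ∎

## C Proofs for Section 5

We use the following consequence of (1). If two policies are within total variation distance $x$ at every state, then their value functions for $r$ or $c$ differ by at most $xH^2$. The same holds for their action-value functions.

### C.1 Proof of Lemma 5.1

We first show that
$$\omega_t\le2e_t+e_{t+1},\qquad\operatorname{drop}(\omega_t)\le\omega_t+3\tilde\varepsilon. \tag{9}$$
Both bounds are immediate if $0$ is stable. Assume therefore that $\omega_t$ is unstable.

For the first bound, we may assume $\omega_t\ge2e_t$. Wherever the policy moves, $\hat B_t(s)>2e_t$, so the greedy action has nonnegative true advantage. By (1), $Q_c^{\pi_{t+1}}\ge Q_c^{\pi_t}$. Hence $\omega_t<\operatorname{drop}(\omega_t)\le e_t+e_{t+1}$.

For the second bound, $\pi^{\omega_t}$ and $\pi^{\omega'}$ are within total variation distance $\tilde\varepsilon/(\sqrt dH^2)$ at every state. By (5), their estimates differ by at most $2\tilde\varepsilon$. Since $\omega'$ is stable,
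$$\operatorname{drop}(\omega_t)\le\omega'+2\tilde\varepsilon\le\omega_t+3\tilde\varepsilon.$$
This proves (9).

Let $\hat V_t=\langle\pi_t,\hat Q_t\rangle\in[0,H]$. The move is complete wherever $\hat B_t\ge\omega_t+\tilde\varepsilon$, and it never decreases $\langle\pi,\hat Q_t\rangle$. Therefore
$$\hat V_{t+1}\ge\langle\pi_{t+1},\hat Q_t\rangle-\operatorname{drop}(\omega_t)\ge\hat V_t+\hat B_t-\omega_t-\tilde\varepsilon-\operatorname{drop}(\omega_t).$$
Using $\hat B_t\ge B^{\pi_t}-2e_t$ and (9), we obtain
$$B^{\pi_t}\le\hat V_{t+1}-\hat V_t+6e_t+2e_{t+1}+4\tilde\varepsilon.$$
Summing over $t<T$ and using $e_T\le H$ completes the proof. ∎

### C.2 Proof of Theorem 5.2

Phase I makes $\tilde O(H/\tilde\varepsilon)$ critic calls, and Phase II makes $O(H^3/\tilde\varepsilon^2)$. This gives the query bound. Each estimate uses fresh rollouts, so by a union bound all of them are accurate with probability at least $1-\delta$. We condition on this event. Note that $\tilde\varepsilon\le1/48$.

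**Phase I finds a policy with slack.** Write $G_t=G(\pi_t)$. By (4) and Theorem 3.1,
$$e_t\le\tilde\varepsilon\max\{1,\,2HG_t/\zeta\}.$$
Suppose that $G_t>\zeta/(2H)$ for every $t<T$. Then both $e_t$ and $\tilde\varepsilon$ are at most $2\tilde\varepsilon HG_t/\zeta\le G_t/24$. Averaging Lemma 5.1 over $\nu$ gives
$$\sum_{t<T}G_t\le3H+\frac12\sum_{t<T}G_t,$$
so $\sum_{t<T}G_t\le6H$. But our supposition gives $\sum_{t<T}G_t>T\zeta/(2H)\ge24H$, a contradiction.

By (2), some iterate therefore has $V_c^{\pi_t}(\rho)\ge b+\zeta/2$. It follows that
$$V_c^{\bar\pi}(\rho)\ge b+z,\qquad z\ge\zeta/2-2\tilde\varepsilon\ge11\zeta/24\ge6\tilde\varepsilon.$$
In particular, $1+U\le59H/(11\zeta)$.

**Phase II stays feasible.** The initial policy is feasible. If the algorithm does not stop at time $t$, then $V_c^{\pi_t}(\rho)\ge b+\tilde\varepsilon$, and the next step changes this value by at most $\beta H^2=\tilde\varepsilon$. Thus every iterate is feasible, and $\mathrm{CV}=0$. By (4), every estimate of $Q_r^{\pi_t}+\lambda_tQ_c^{\pi_t}$ has error at most $\bar e:=(1+U)\tilde\varepsilon$.

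**Phase II tracks the Lagrangian optimum.** Use the subscript $\lambda$ for values under the reward $r+\lambda c$, and let $V_\lambda^*$ be the unconstrained optimal value. Define
$$\Gamma_t=\|V^*_{\lambda_t}-V^{\pi_t}_{\lambda_t}\|_\infty,\qquad\ell=\langle\pi_{t+1}-\pi_t,Q^{\pi_t}_{\lambda_t}\rangle.$$
Let $B$ be the Bellman residual of $\pi_t$ for the reward $r+\lambda_tc$. The update rule gives $\ell\ge\beta[B-4\bar e]_+$. Hence, by (1),
$$V^{\pi_{t+1}}_{\lambda_t}\ge V^{\pi_t}_{\lambda_t}+\beta[B-4\bar e]_+. \tag{10}$$

The Bellman optimality operator is a $\gamma$-contraction, so $B\ge V^*_{\lambda_t}-V^{\pi_t}_{\lambda_t}-\gamma\Gamma_t$. Changing $\lambda_t$ to $\lambda_{t+1}$ increases the suboptimality by at most $HU/N\le\beta\bar e$. Consequently,
$$\Gamma_{t+1}\le(1-\beta/H)\Gamma_t+5\beta\bar e.$$
We have $\Gamma_0\le(1+U)H$ and $(1-\beta/H)^N\le\exp(-1/\tilde\varepsilon)\le\tilde\varepsilon$. Therefore $\Gamma_t\le6H\bar e$ for all $t\ge N$.

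**The returned policy.** Up to time $N$ the multiplier equals $U$, and (10) shows that $V_U^{\pi_t}(\rho)$ does not decrease. Thus, for $t\le N$,
$$V_c^{\pi_t}(\rho)\ge b+z-H/U=b+z/2\ge b+3\tilde\varepsilon.$$
The algorithm therefore returns at some time $t>N$. At that time, either $\lambda_t=0$ or $V_c^{\pi_t}(\rho)<b+3\tilde\varepsilon$. Since $\pi^*$ is feasible,
$$\mathrm{OG}\le\Gamma_t+\lambda_t\big(V_c^{\pi_t}(\rho)-b\big)\le6H\bar e+3U\tilde\varepsilon\le9H(1+U)\tilde\varepsilon\le50\,\tilde\varepsilon H^2/\zeta.$$
∎
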